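\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.4in,top=1in,right=1.4in,bottom=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}
\title{Walecki-Type Decompositions of Optimal Stable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
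\maketitle

\begin{abstract}
Bulk Johnson-Lindenstrauss lemmas sort the unit difference vectors of $N$ points into batches, and their target dimension is set by the batch of least stable rank.
The batches have been taken from Walecki's decomposition of the complete graph into Hamilton cycles or perfect matchings, which ignores the data.
How good can a decomposition of this shape be if it may depend on the data?
Its least stable rank cannot exceed the intrinsic dimension $\wh r$ of the set of all unit differences.
We show that every point set admits one in which every batch has stable rank at least $\wh r/(1+C\sqrt{\wh r/N})$, whereas Walecki's decomposition with random labels can lose a factor of $\log N/\log\log N$.
This follows from a Kadison-Singer theorem with prescribed shapes.
Place arbitrary vectors of norm at most 1 on the edges of $K_N$.
Then $K_N$ decomposes into Hamilton cycles ($N$ odd) or perfect matchings ($N$ even) whose frame operators all lie within $C\sqrt\mu$ of their mean, where $\mu\geq1$ bounds the norm of that mean.
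The error has the same order as for unconstrained partitions, and this order is optimal.
\end{abstract}

\begin{itemize}
\item MSC: primary 05C70, 15A60; secondary 60B20, 68R12, 42C15
\item keywords: stable rank, intrinsic dimension, Walecki construction, Hamilton decomposition, 1-factorization, Kadison-Singer problem, dimension reduction
\end{itemize}

\section{Introduction}
Let $X$ be a set of $N$ points in $\R^D$.
By the Johnson-Lindenstrauss lemma~\cite{JL}, a $k\times D$ standard Gaussian matrix $Z$ with $k=O(\epsilon^{-2}\log N)$ rows is likely to satisfy
\begin{equation}\label{eqn:JL}
(1-\epsilon)\norm{x-x'}_2\leq k^{-1/2}\norm{Z(x-x')}_2\leq(1+\epsilon)\norm{x-x'}_2 \tag{JL}
\end{equation}
for every pair in $X$.
Casey~\cite{Casey} studies how far $k$ drops when a fraction $\eta$ of the pairs may fail.
He divides the pairs, viewed as edges of the complete graph $K_N$, into batches, and controls the failures in each batch.
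His bound on $k$ depends on the least stable rank of a batch of unit difference vectors.
That number is sensitive to the division: for the standard simplex it is at most 2 for stars, and of order $N$ for Hamilton cycles.
He therefore draws the batches from Walecki's decomposition of $K_N$ into Hamilton cycles or perfect matchings, in which every point of $X$ is represented equally.
For general i.i.d.\ data he bounds their stable ranks with the matrix Bernstein inequality, paying a factor of $\log D$ and giving up a fraction of the batches.

Walecki's decomposition is one of a great many with the same shape.
We ask what the \emph{best} of them achieves on a given point set.
There is an evident ceiling.
Let $\wh\Sigma$ be the average of $\wh y\wh y^\top$ over all $\binom N2$ unit differences $\wh y$, and let $\wh r=1/\lVert\wh\Sigma\rVert$ be their intrinsic dimension.
If $\wh\Sigma_\Upsilon$ is the same average over a batch $\Upsilon$, then the stable rank of that batch is $1/\lVert\wh\Sigma_\Upsilon\rVert$.
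As $\wh\Sigma$ is a convex combination of the $\wh\Sigma_\Upsilon$, some batch has stable rank at most $\wh r$.

The ceiling turns out to be essentially attained, with no assumption on $X$.
Corollary~\ref{cor:StableRank} gives a decomposition into Hamilton cycles when $N$ is odd, and into perfect matchings when $N$ is even, such that
\begin{equation}\label{eqn:Preview}
\lVert\wh\Sigma_\Upsilon-\wh\Sigma\rVert\leq C\sqrt{\wh r/N}\;\lVert\wh\Sigma\rVert
\quad\text{for \emph{every} batch }\Upsilon.
\end{equation}
Since $\wh r<N$, every stable rank is at least $c\,\wh r$, and every stable rank is $(1+o(1))\wh r$ when $\wh r=o(N)$.
The order of the error in~\eqref{eqn:Preview} cannot be improved (example~\ref{eg:Sharp}).
Relabeling Walecki's decomposition at random does not suffice, even for the bound $c\,\wh r$ (example~\ref{eg:Random}).

Our main result, theorem~\ref{thm:Main}, allows arbitrary vectors on the edges, so it is best compared with the solution of the Kadison-Singer problem by Marcus, Spielman, and Srivastava~\cite{MSS}.
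Their theorem divides the edges into classes with the accuracy of~\eqref{eqn:Preview}, but does not prescribe what the classes look like.
Some constraints are known to be compatible with it.
Bownik's selector theorems~\cite{Bownik} respect one partition of the index set, and Anari and Oveis Gharan~\cite{AO} find a single thin set, such as a spanning tree, in the support of a strongly Rayleigh measure.
Here each edge is constrained at both of its ends, all edges must be used, and the cycles must be connected.
When the vectors are coordinate vectors, the problem is to balance the colors of an edge coloring.
In that setting Alon, Spencer, and Tetali~\cite{AST} decompose $K_{n,n}$ into rainbow matchings when $n$ is a power of two and no color is frequent, and Hogan, Scott, and Tsarev~\cite{HST} find single color-balanced matchings.
We know of no earlier dimension-free bound for general vectors.

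We use two partition theorems as black boxes: the bounded-trace form of~\cite{MSS}, and a bounded-rank form from a recent preprint of Kathuria~\cite{Kathuria}.
The second serves only to remove a factor of $\log(2N/\wh r)$ from~\eqref{eqn:Preview}; see remark~\ref{rem:WithoutK}.

Section~\ref{sec:Halving} states these theorems and adapts them.
Section~\ref{sec:Bipartite} treats disjoint unions of complete bipartite graphs.
There we halve repeatedly, in two different ways, and the work lies in keeping the degrees exact while making the errors summable.
Section~\ref{sec:Random} shows that a random partition of the vertices into small cells produces such unions with the right mean, and that edges confined to a few cells may be rearranged at will.
Section~\ref{sec:Main} uses this freedom to assemble cycles and matchings for every $N$, and section~\ref{sec:Points} returns to point sets.
A martingale tail bound is deferred to the appendix.

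\subsection{Notation}
All matrices are real. We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order.
The stable rank of a matrix $B$ is $r_\infty(B)=\norm B_F^2/\norm B^2$.
The letters $C,c$ denote positive absolute constants that may change from line to line.

We identify a graph with its edge set, and a \emph{decomposition} is a partition of that set.
The complete graph on a vertex set $U$ is $K_U$, and $I\times J$ is the complete bipartite graph between disjoint sets $I$ and $J$.
A \emph{linear forest} is a disjoint union of paths, where an isolated vertex counts as a path.
Given matrices $B_e$ indexed by edges, $B(G)=\sum_{e\in G}B_e$.
The Laplacian of $G$ is $L(G)$, with $L_{\set{u,w}}=(e_u-e_w)(e_u-e_w)^\top$.

Throughout, each edge $e$ of $K_N$ carries a vector $v_e\in\R^D$ with $\norm{v_e}_2\leq1$, and
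\[
A_e=v_ev_e^\top,\qquad \bar A=\frac{A(K_N)}{N-1},\qquad \mu=\max\set{1,\lVert\bar A\rVert}.
\]
Thus $\bar A$ is the mean of $A(F)$ over any decomposition into perfect matchings, and $2\bar A$ is the mean for Hamilton cycles.
Restricting to the span of the $v_e$, we may assume $D\leq N^2$.

\section{Halving Sums of Matrices}\label{sec:Halving}
The following theorem is due to~\cite{MSS} in rank one.
The general case was announced by Cohen and proved by Br\"and\'en~\cite[theorem~6.1]{Branden} and by Bownik; we have rescaled the statement in~\cite[theorem~1.1]{Bownik}.

\begin{thm}\label{thm:MSS}
Let $\Xi_1,\ldots,\Xi_m$ be independent, finitely valued, positive semidefinite random matrices with $\E\tr\Xi_i\leq\tau$ and $\sum_i\E\Xi_i\preceq\lambda\Id$.
Then some outcome has $\norm{\sum_i\Xi_i}\leq(\sqrt\lambda+\sqrt\tau)^2$.
\end{thm}

\begin{lem}\label{lem:TwoSided}
Let $Y_i$ be fixed matrices with $\tr Y_i\leq\tau$ and $\norm{\sum_iY_i}\leq\lambda$.
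If the $\Xi_i$ are independent and finitely valued, with $0\preceq\Xi_i\preceq Y_i$, then some outcome has
\[
\Big\lVert\sum_i(\Xi_i-\E\Xi_i)\Big\rVert\leq2\sqrt{\tau\lambda}+\tau.
\]
\end{lem}
\begin{proof}
Put $\Xi_i'=\Xi_i\oplus(Y_i-\Xi_i)$.
Write $\lambda\Id-\sum_i\E\Xi_i'$ as a sum of fixed positive semidefinite matrices of trace at most $\tau$, and apply theorem~\ref{thm:MSS} to these together with the $\Xi_i'$.
Some outcome has $\sum_i(\Xi_i'-\E\Xi_i')\preceq(2\sqrt{\tau\lambda}+\tau)\Id$.
The two diagonal blocks of the left side are $\pm\sum_i(\Xi_i-\E\Xi_i)$.
\end{proof}

At one point our summands will have small norm without having small trace.
We then use the following theorem of Kathuria~\cite{Kathuria}.

\begin{thm}\label{thm:K}
If $Y_1,\ldots,Y_m$ are positive semidefinite, of rank at most $r$ and norm at most $\theta$, and $\sum_iY_i=\Id$, then there are signs $\sigma_i$ with $\norm{\sum_i\sigma_iY_i}\leq C\sqrt\theta\log(2r)$.
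\end{thm}

\begin{lem}\label{lem:Signing}
Let $H_i$ and $Y_i$ be symmetric with $-Y_i\preceq H_i\preceq Y_i$.
Suppose each $Y_i$ has rank at most $r$ and norm at most $\theta$, and $\norm{\sum_iY_i}\leq\lambda$ with $\lambda\geq\theta>0$.
Then there are signs with $\norm{\sum_i\sigma_iH_i}\leq C\sqrt{\theta\lambda}\log(2r)$.
\end{lem}
\begin{proof}
The matrices $\left(\begin{smallmatrix}Y_i&H_i\\H_i&Y_i\end{smallmatrix}\right)$ are positive semidefinite, of rank at most $2r$ and norm at most $2\theta$, and their sum has norm at most $2\lambda$.
Add to this family $\lceil\lambda/\theta\rceil$ copies of $\theta e_je_j^\top$ for each coordinate $j$.
The sum $S$ of the enlarged family satisfies $\lambda\Id\preceq S\preceq4\lambda\Id$.
Conjugate by $S^{-1/2}$, apply theorem~\ref{thm:K}, and conjugate back.
This gives a signed sum of norm at most $C\sqrt{\theta\lambda}\log(2r)$.
The added matrices are diagonal, so the upper right block of this sum is $\sum_i\sigma_iH_i$.
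\end{proof}

\section{Factoring Complete Bipartite Graphs}\label{sec:Bipartite}
\subsection{Keeping the Degrees Exact}
Repeated halving is a standard way to apply theorem~\ref{thm:MSS}; see~\cite{NOU,Bownik}.
We need both halves to be exactly regular.
So we set aside a few edges and use them to repair the degrees by a flow.
The flow exists because the graph expands, and we preserve expansion by halving the Laplacian along with the data.

\begin{lem}\label{lem:Exact}
Let $G$ be a $d$-regular bipartite graph, with $d\geq234^2$ even, such that every nonzero eigenvalue of $L(G)$ is at least $d/2$.
Let $B_e\succeq0$ have trace at most 1 and $\norm{B(G)}\leq2d$, and put $W_e=B_e\oplus L_e$.
Then $G$ decomposes into two $d/2$-regular spanning subgraphs $G'$, each with
$\norm{W(G')-W(G)/2}\leq500\sqrt d$.
\end{lem}
\begin{proof}
Put $E=13\sqrt d$ and $p=18E/d\leq1$.
Independently place each edge in a set $P$ with probability $(1-p)/2$, in a reserve $F$ with probability $p$, and otherwise in neither.
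Apply lemma~\ref{lem:TwoSided} to $\Xi_e=\mathbf 1_{e\in P}W_e\oplus\mathbf 1_{e\in F}W_e$ and $Y_e=W_e\oplus W_e$, with $\tau=6$ and $\lambda=2d$.
We obtain $P$ and $F$ with
\begin{equation}\label{eqn:Reserve}
\norm{W(P)-\tfrac{1-p}2W(G)}\leq E
\quad\text{and}\quad
\norm{W(F)-pW(G)}\leq E.
\end{equation}
Degrees are diagonal entries of Laplacians, so
\[
g(w):=d/2-\deg_P(w)-\deg_F(w)/2
\]
has absolute value at most $2E$.
Give each left vertex the supply $g(w)$ and each right vertex the supply $-g(w)$.
The supplies sum to zero on each component $U$ of $G$, because $G$, $P$, and $F$ are bipartite.

Let $S\subset U$ with $\abs S\leq\abs U/2$.
The vector $z=\mathbf 1_S-(\abs S/\abs U)\mathbf 1_U$ is orthogonal to $\ker L(G)$, and $\norm z_2^2\geq\abs S/2$.
So the number of edges of $F$ leaving $S$ is
\[
z^\top L(F)z\geq(pd/2-E)\abs S/2=4E\abs S.
\]
If each edge of $F$ has capacity $1/2$ in either direction, every cut can therefore carry the supply on one side of it.
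The max-flow min-cut theorem gives $f_e\in[-1/2,1/2]$, for $e\in F$, with $\sum_{e\ni w}f_e=g(w)$ at every vertex.

The weights $1/2+f_e\in[0,1]$ have the integer degrees $d/2-\deg_P(w)$.
The incidence matrix of a bipartite graph is totally unimodular, so some $F'\subset F$ has these same degrees.
Then $G'=P\cup F'$ is $d/2$-regular.
Both $W(F')$ and $\frac p2W(G)$ are positive semidefinite of norm at most $2pd+E=37E$, so~\eqref{eqn:Reserve} gives $\norm{W(G')-W(G)/2}\leq38E$.
The complement of $G'$ has the opposite error.
\end{proof}

\begin{cor}\label{cor:Exact}
Let $s_0=5000^2$, let $s_0\leq s\leq m$ with $s,m$ powers of two, and let $G$ be a disjoint union of copies of $K_{m,m}$.
If $B_e\succeq0$ have trace at most 1 and $\norm{B(G)}\leq m$, then $G$ decomposes into $s$-regular spanning subgraphs $\Gamma$ with $\norm{B(\Gamma)-\frac smB(G)}\leq C\sqrt s$.
\end{cor}
\begin{proof}
Apply lemma~\ref{lem:Exact} repeatedly.
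A graph $G'$ of degree $d\geq s$ reached in this way satisfies
\[
\norm{\frac{W(G')}d-\frac{W(G)}m}\leq\sum_{j\geq1}\frac{1000}{\sqrt{2^jd}}\leq\frac{2500}{\sqrt d}\leq\frac12.
\]
Hence $\norm{B(G')}\leq2d$.
Also $L(G')$ vanishes on $\ker L(G)$, and is at least $d/2$ on its orthogonal complement, since the nonzero eigenvalues of $L(G)$ are $m$ and $2m$.
So the lemma applies again until $d=s$.
\end{proof}

\subsection{Shrinking Rectangles}
Corollary~\ref{cor:Exact} stops well short of degree one.
We shall apply it to groups of vertices, and then shrink the groups.

\begin{defn}
Partition the left vertices of a bipartite graph into groups of size $a$, and the right vertices into groups of size $b$.
An \emph{$(a,b)$-pattern} $\Gamma$ is a set of \emph{rectangles} $I\times J$ contained in the graph, each joining a left group to a right group, such that every left group occurs $a$ times and every right group occurs $b$ times.
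For a rectangle $R$, let $B_R=A(R)/\abs R$, and let $B(\Gamma)=\sum_{R\in\Gamma}B_R$.
\end{defn}

A pattern is a fractional perfect matching that is constant on its rectangles, and a $(1,1)$-pattern is a perfect matching.

\begin{lem}\label{lem:Shrink}
Let $\Gamma$ be an $(a,b)$-pattern with $a$ even and $a\geq b$, and let $x=\norm{B(\Gamma)}$.
The edges covered by $\Gamma$ can be divided between two $(a/2,b)$-patterns $\Gamma'$, each with
\[
\norm{B(\Gamma')-B(\Gamma)}\leq C\big(a^{-1/6}\sqrt x+1\big)\log a.
\]
\end{lem}
\begin{proof}
We cut each left group $I$ into halves $I_+,I_-$, and arbitrarily pair up its $a$ rectangles.
Each pair $R=I\times J$, $R'=I\times J'$ receives a sign $\sigma$.
The first pattern takes $I_\sigma\times J$ and $I_{-\sigma}\times J'$, and the second takes the other two halves.
Any choice of halves and signs gives two $(a/2,b)$-patterns.
Defining $H_R$ by $B_{I_\pm\times J}=B_R\pm H_R$, their errors are
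\begin{equation}\label{eqn:PairError}
\pm\sum_{\text{pairs}}\sigma\,(H_R-H_{R'}).
\end{equation}

\emph{Choosing the halves.}
Pair up the vertices of $I$, and send one vertex of each pair to $I_+$ by a fair coin.
For $R=I\times J$, the matrix $aH_R$ is then a Rademacher sum of differences $B_{u\times J}-B_{u'\times J}$.
Since $0\preceq B_{u\times J}\preceq\Id$,
\[
\E H_R^2\preceq\frac2{a^2}\sum_{u\in I}B_{u\times J}^2\preceq\frac2aB_R.
\]
In particular $\E\norm{H_R}_F^2\leq2/a$, and Khintchine's inequality in Hilbert space gives $\E\norm{H_R}_F^6\leq15(2/a)^3$.
Put $\theta=3a^{-1/3}$.
By Markov's inequality, with probability at least $1/2$ all $a$ rectangles at $I$ have $\norm{H_R}\leq\theta$.
Condition on this event, independently for each $I$.
The matrices $\Xi_I=\sum_{R\text{ at }I}H_R^2$ now have $\E\tr\Xi_I\leq4$ and $\sum_I\E\Xi_I\preceq(4x/a)\Id$.
Theorem~\ref{thm:MSS} provides halves for which
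\begin{equation}\label{eqn:Halves}
\max_R\norm{H_R}\leq\theta
\quad\text{and}\quad
\Big\lVert\sum_RH_R^2\Big\rVert\leq8(x/a+1).
\end{equation}

\emph{Choosing the signs.}
Fix $R$ and drop it from the notation.
We have $-B\preceq H\preceq B$, so the range of $H$ lies in that of $B$, which has dimension at most $ab$.
Let $\Pi$ be the spectral projection of $B$ for the eigenvalues above $\theta$, and $\Pi'=\Id-\Pi$.
In the identity
\[
H=\Pi'H\Pi'+(H\Pi+\Pi H)-\Pi H\Pi,
\]
the three terms and their negatives are bounded above by $B\Pi'$, by $\theta\Pi+H^2/\theta$, and by $\theta\Pi$, respectively.
The middle bound comes from $(\theta\Pi\pm H)^2\succeq0$.
Thus $-Y\preceq H\preceq Y$ for
\[
Y:=B\Pi'+2\theta\Pi+H^2/\theta\preceq2B+H^2/\theta,
\]
and $Y$ has norm at most $3\theta$ and rank at most $a^2$.
By~\eqref{eqn:Halves}, $\norm{\sum_RY_R}\leq\lambda:=18(x+a^{1/3})$.
Apply lemma~\ref{lem:Signing} to the matrices $H_R-H_{R'}$, dominated by $Y_R+Y_{R'}$.
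It bounds the norm of~\eqref{eqn:PairError} by $C\sqrt{6\theta\lambda}\log(4a^2)$, as required.
\end{proof}

\begin{thm}\label{thm:Bipartite}
Let $t$ be a power of four, and let $G$ be a disjoint union of copies of $K_{t,t}$ with $\norm{A(G)}\leq\nu t$, where $\nu\geq1$.
Then $G$ decomposes into $t$ perfect matchings $F$, each with $\norm{A(F)-A(G)/t}\leq C\sqrt\nu$.
\end{thm}
\begin{proof}
Let $s_1$ be the least power of two that is at least $\max(\nu,s_0)$, and put $s=\min(s_1,\sqrt t)\leq C\nu$ and $m=t/s$.
Cut both sides of each $K_{t,t}$ into groups of size $s$.
The resulting rectangles are the edges of a disjoint union of copies of $K_{m,m}$, and $\sum_RB_R=A(G)/s^2$.
If $s=\sqrt t$, they form a single $(s,s)$-pattern, with $B(\Gamma)=A(G)/t$.
Otherwise $s\geq\nu$, so $\norm{A(G)}/s^2\leq m$ and corollary~\ref{cor:Exact} applies.
In both cases $G$ is divided into $(s,s)$-patterns with $\norm{B(\Gamma)-A(G)/t}\leq C\sqrt\nu$.

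Now apply lemma~\ref{lem:Shrink} alternately on the left and on the right, until only $(1,1)$-patterns remain.
On the way to any one of them, each value $a=s,s/2,\ldots,2$ is used twice.
A step raises $\norm{B(\Gamma)}^{1/2}$ by at most $C\log a$, so this quantity never exceeds $C\sqrt\nu+C\log^2s\leq C\sqrt\nu$.
The steps therefore contribute a total error of at most
\[
C\sum_{j=1}^{\log_2s}\big(2^{-j/6}\sqrt\nu+1\big)j\leq C\sqrt\nu+C\log^2s\leq C\sqrt\nu.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:WithoutK}
Theorem~\ref{thm:K} enters the paper only through lemma~\ref{lem:Shrink}.
If we instead take arbitrary halves, and choose the signs by lemma~\ref{lem:TwoSided} with $Y=2(B_R+B_{R'})$, a step costs $2\sqrt{8x}+4$.
Theorem~\ref{thm:MSS} alone thus gives theorem~\ref{thm:Bipartite} with error $C\sqrt\nu\log(2\nu)$, and theorem~\ref{thm:Main} below with error $C\sqrt\mu\log(2\mu)$.
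\end{rem}

\section{Controlling a Random Partition}\label{sec:Random}
In this section $N$ exceeds a large absolute constant, $t$ is the largest power of four with $t\leq N^{1/16}$, and
\begin{equation}\label{eqn:Cells}
N=nt+q\quad\text{with}\quad2t<q\leq4t.
\end{equation}
Put the vertices in a uniformly random order, and cut the list into \emph{cells} $S_0,\ldots,S_{n-1}$ of size $t$ and one more cell $Q$ of size $q$.

\begin{lem}\label{lem:Local}
With probability at least $1-C/N$, every matching $F$ contained in the union of two cells has $\norm{A(F)}\leq14\sqrt\mu$.
\end{lem}
\begin{proof}
Such a matching has at most $5t/2$ edges, so we may assume $\mu\leq t^2$.
Call two disjoint edges $e,f$ \emph{aligned} if $\abs{v_e^\top v_f}>1/t$.
Since $\sum_f(v_e^\top v_f)^2\leq\mu N$, each edge is aligned with at most $t^4N$ others.

Fix six disjoint ordered quadruples of positions in the list, and reveal their vertices in turn.
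Given the earlier quadruples, each spans an aligned pair, in the given order, with probability at most $t^4N/\binom{N-22}2\leq3t^4/N$.
Two given cells therefore contain six vertex-disjoint aligned pairs with probability at most $(5t)^{24}(3t^4/N)^6\leq CN^{-3}$.
There are fewer than $N^2$ pairs of cells.

When this happens for no pair of cells, deleting at most ten edges from $F$ leaves no aligned pair.
The Gram matrix of the remaining vectors has absolute row sums at most $1+5/2$, so $\norm{A(F)}\leq14$.
\end{proof}

Call this event $\mathcal E$.
A graph of maximum degree $\Delta$ is a union of $2\Delta$ matchings, so on $\mathcal E$,
\begin{equation}\label{eqn:Local}
\norm{A(G)}\leq28\Delta\sqrt\mu\quad\text{for every $G$ of maximum degree $\Delta$ within two cells.}
\end{equation}
We stress that $G$ may be chosen after the partition.

For a matching $P$ on the indices $\set{0,\ldots,n-1}$, let $G(P)$ be the union of the \emph{blocks} $S_i\times S_j$ with $\set{i,j}\in P$.

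\begin{lem}\label{lem:Typical}
Fix a matching $P$ that misses at most ten indices.
The probability that $\mathcal E$ holds and $\norm{A(G(P))/t-\bar A}>C\sqrt\mu$ is at most $N^{-2}$.
\end{lem}
\begin{proof}
Reveal the blocks $R_1,\ldots,R_\ell$ of $G(P)$ one at a time, and let $U_j$ be the set of vertices outside the first $j$ blocks.
With $\Phi(U)=A(K_U)/(\abs U-1)$, set
\[
\Delta_j=A(R_j)/t+\Phi(U_j)-\Phi(U_{j-1})
\quad\text{and}\quad
M_j=\Delta_1+\cdots+\Delta_j.
\]
Telescoping gives
\begin{equation}\label{eqn:Telescope}
\Phi(U_j)\preceq\bar A+M_j
\quad\text{and}\quad
A(G(P))/t-\bar A=M_\ell-\Phi(U_\ell).
\end{equation}
The set $U_\ell$ consists of at most eleven cells, so $\norm{\Phi(U_\ell)}\leq C\sqrt\mu$ on $\mathcal E$.
It remains to bound $M_\ell$.

\emph{Size of the increments.}
Let $u=\abs{U_{j-1}}$, and let $G_j$ be the set of edges inside $U_{j-1}$ that meet a vertex of $R_j$. Then
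\[
\Delta_j=\frac{A(R_j)}t-\frac{A(G_j)}{u-1}+\frac{2t\,A(K_{U_j})}{(u-1)(u-2t-1)}.
\]
If $U_{j-1}$ consists of $\kappa\geq3$ cells, then $u-2t-1\geq(\kappa-1)t$.
The three graphs above are covered by $1$, $2\kappa$, and $\kappa^2$ pairs of cells, and by~\eqref{eqn:Local} each pair contributes at most $Ct\sqrt\mu$.
So on $\mathcal E$ every $\norm{\Delta_j}$ is at most $\Lambda:=C_0\sqrt\mu$, for an absolute constant $C_0\geq1$.

\emph{Variance of the increments.}
Write $\Delta_j=\sum_eh_eA_e$, summing over the edges inside $U_{j-1}$.
By the definition of $\Delta_j$, the weighting $h$ has degree zero at every vertex, and $\norm h_2\leq3$.
Given the earlier blocks, its law is invariant under permutations of $U_{j-1}$.
The weightings of degree zero form an irreducible representation of the symmetric group, the Specht module of shape $(u-2,2)$, of dimension $u(u-3)/2$.
Hence $h$ has conditional mean zero, and by Schur's lemma its conditional covariance is at most $\frac{18}{u(u-3)}\Id$.
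Applying this to each coordinate of $\Delta_jz$, for a fixed vector $z$, we get
\[
\E_{j-1}\Delta_j=0
\quad\text{and}\quad
\E_{j-1}\Delta_j^2\preceq\frac{18}{u(u-3)}\sum_eA_e^2\preceq\frac{36}u\Phi(U_{j-1}).
\]

Stop the martingale as soon as $\norm{M_j}>200\Lambda$.
By~\eqref{eqn:Telescope}, the stopped increments have conditional variances of norm at most $w_j=36(\mu+200\Lambda)/\abs{U_{j-1}}$.
The sizes $\abs{U_j}$ fall in steps of $2t$, so $\sum_jw_j\leq C\Lambda^2t^{-1}\log N$.
Lemma~\ref{lem:Martingale} of the appendix, with $b=\sqrt t$, bounds the probability that $\mathcal E$ holds and the martingale is stopped by
\[
2N^2t^{-100}\exp\big(Ct^{-1/2}\log N\big)\leq N^{-2}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:Lifts}
Given at most $N$ matchings $P$ as in lemma~\ref{lem:Typical}, there is a partition into cells for which~\eqref{eqn:Local} holds and each $G(P)$ decomposes into $t$ perfect matchings $F$ with $\norm{A(F)-\bar A}\leq C\sqrt\mu$.
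\end{cor}
\begin{proof}
Take a union bound in lemmas~\ref{lem:Local} and~\ref{lem:Typical}.
Then apply theorem~\ref{thm:Bipartite} to each $G(P)$, with $\nu=C\mu$.
\end{proof}

We call these $t$ matchings the \emph{lifts} of $P$.

\section{Replacing the Walecki Construction}\label{sec:Main}
Walecki's decomposition on the cell indices, followed by lifting, accounts for most edges.
The edges inside cells and those meeting $Q$ remain, and there are too few classes.
We create the missing classes from blocks that are spread evenly over the existing ones, an idea familiar from Wilson's construction of Latin squares~\cite{Wilson}.
The edges meeting $Q$ are then supplied by two classical embedding theorems.

\begin{thm}\label{thm:Embed}
Let $1\leq q<N$.
\begin{enumerate}
\item[(a)] (Hilton~\cite{Hilton}) For $N$ odd, a decomposition of $K_{N-q}$ into $(N-1)/2$ spanning linear forests, each with at most $q$ paths, extends class by class to a decomposition of $K_N$ into Hamilton cycles.
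\item[(b)] (Cruse~\cite{Cruse}) For $N$ even, a decomposition of $K_{N-q}$ into $N-1$ matchings, each missing at most $q$ of its vertices, extends class by class to a decomposition of $K_N$ into perfect matchings.
\end{enumerate}
\end{thm}

We also recall that a union of at most $t$ matchings can be \emph{rebalanced} into exactly $t$ matchings whose sizes differ by at most one, by exchanging edges along alternating paths~\cite{McDiarmid}.

\begin{thm}\label{thm:Main}
Let $N\geq2$, and let the edges of $K_N$ carry vectors $v_e$ of norm at most 1, in any dimension.
Put $\bar A=\frac1{N-1}\sum_ev_ev_e^\top$ and $\mu=\max\set{1,\lVert\bar A\rVert}$.
\begin{enumerate}
\item[(a)] If $N$ is odd, $K_N$ decomposes into Hamilton cycles $F$, each with
\[
\Big\lVert\sum_{e\in F}v_ev_e^\top-2\bar A\Big\rVert\leq C\sqrt\mu.
\]
\item[(b)] If $N$ is even, $K_N$ decomposes into perfect matchings $F$, each with
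\[
\Big\lVert\sum_{e\in F}v_ev_e^\top-\bar A\Big\rVert\leq C\sqrt\mu.
\]
\end{enumerate}
\end{thm}
For example, color the edges of $K_N$ using no color more than $\mu N$ times, and let $v_e$ be the coordinate vector of the color of $e$.
Every class then receives its share of every color to within $C\sqrt\mu$, however many colors there are.

\begin{proof}
Any decomposition of the required shape has error at most $N$, so we may assume $N$ is large.
Take $t$ as in section~\ref{sec:Random}.
In~\eqref{eqn:Cells} we may prescribe the parity of $n$, and $q$ has the parity of $N$.
Indices are read in $\Z_n$.

(a) Take $n$ even, and write $q=2t+2\rho+1$, so that $0\leq\rho<t$.
For $0\leq i<n/2$, let $P_i$ consist of the pairs of distinct indices with sum $2i$ or $2i+1$.
This is Walecki's zigzag Hamilton path $i,\,i+1,\,i-1,\,i+2,\ldots,i+n/2$.
The $P_i$ decompose $K_n$, and each index is an end of exactly one of them.
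Let
\[
T_1=\set{\set{j,j+1}:0\leq j\leq n-2}
\quad\text{and}\quad
T_2=\set{\set{j,j+2}:0\leq j\leq n-3}.
\]
These are edge-disjoint spanning linear forests, with one and two paths respectively.
Comparing sums shows that each $P_i$ contains one or two edges of $T_1$, and at most two of $T_2$.
Put $P_i'=P_i\setminus(T_1\cup T_2)$.

Each of the forests $T_1$, $T_2$, $P_i'$ has at most ten indices of degree less than two.
Taking alternate edges splits it into two matchings, each missing at most ten indices.
Apply corollary~\ref{cor:Lifts} to these $n+4$ matchings.
For each forest, pair the $t$ lifts of one matching with the $t$ lifts of the other, and call the unions $F_0$ the lifts of the forest.
They satisfy
\begin{equation}\label{eqn:Core}
\norm{A(F_0)-2\bar A}\leq C\sqrt\mu.
\end{equation}

We now decompose the complete graph outside $Q$.
All $t$ lifts of $T_1$ become classes, as do $\rho$ of the lifts of $T_2$.
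These are linear forests with at most $2t\leq q$ paths.
For each $i$, the $t$ lifts of $P_i'$ become classes after two additions.
\begin{itemize}
\item In each block belonging to $P_i\cap T_2$, there are $t-\rho$ unused perfect matchings. Rebalance them into $t$ matchings of $t-\rho$ edges, and add one to each lift.
\item The cliques on the two end cells of $P_i$ have $t(t-1)$ edges in all, and form a union of $t-1$ matchings because $t$ is even. Rebalance them into $t$ matchings of $t-1$ edges, and add one to each lift.
\end{itemize}
After the first addition, a class has a matching in each block of $P_i$ and no other edges, so it consists of paths that meet each cell at most once.
The blocks of $P_i\cap T_1$ are empty, and there is at least one, so no path meets both end cells.
The second addition thus joins some of these paths in pairs, end to end, and the class remains a linear forest.
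It has at least
\[
(n-1)t-2t-2\rho+(t-1)=nt-q
\]
edges on $nt$ vertices, and hence at most $q$ paths.

Every edge outside $Q$ has been used once, and there are $nt/2+t+\rho=(N-1)/2$ classes.
By theorem~\ref{thm:Embed}(a), they extend to Hamilton cycles.
Each cycle $F$ contains a lift $F_0$.
The vertices of degree less than two in $F_0$ lie in $Q$ and at most ten other cells, and $F\setminus F_0$ is a graph of maximum degree at most two on these vertices.
So $\norm{A(F\setminus F_0)}\leq C\sqrt\mu$ by~\eqref{eqn:Local}, and~\eqref{eqn:Core} finishes this case.

(b) Take $n$ odd, and write $q=2t+2\rho+2$, so that $0\leq\rho<t$.
For $i\in\Z_n$, let $P_i$ consist of the pairs of distinct indices with sum $2i$.
This matching misses only $i$, and the $P_i$ decompose $K_n$.
Let $T_1$ and $T_2$ be the Hamilton paths $0,1,\ldots,n-1$ and $0,2,\ldots,2(n-1)$.
They are edge-disjoint, and each has at most one edge in any $P_i$.
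Split each of them into two matchings that miss one index apiece, and call those of $T_2$ by the names $T'$ and $T''$.
Apply corollary~\ref{cor:Lifts} to these four matchings and to the $P_i'=P_i\setminus(T_1\cup T_2)$.

As classes take all $2t$ lifts coming from $T_1$, together with $\rho$ lifts of $T'$ and $\rho+1$ lifts of $T''$.
Each misses $t\leq q$ vertices outside $Q$.
Decompose the clique on each $S_j$ into perfect matchings, and single out one of them, $E_j$.
For each $i$, the lifts of $P_i'$ again become classes after two additions.
\begin{itemize}
\item If $\set{j,l}\in P_i\cap T_2$, take the unused perfect matchings of $S_j\times S_l$, together with $E_j\cup E_l$ in case $\set{j,l}\in T''$. These are $t-\rho$ perfect matchings of $S_j\cup S_l$. Rebalance them into $t$ matchings, each missing $2\rho$ vertices of $S_j\cup S_l$, and add one to each lift.
\item After this is done for all indices, at least $t-2$ perfect matchings of the clique on $S_i$ are unused. Rebalance the unused ones into $t$ matchings, each missing at most two vertices of $S_i$, and add one to each lift.
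\end{itemize}
Counting a possible empty block from $P_i\cap T_1$, such a class is a matching that misses at most $2t+2\rho+2=q$ vertices outside $Q$.
Every edge outside $Q$ has been used once, and there are $nt+2t+2\rho+1=N-1$ classes.
By theorem~\ref{thm:Embed}(b), they extend to perfect matchings.
Each of these is a lift together with a matching on at most six cells, so corollary~\ref{cor:Lifts} and~\eqref{eqn:Local} give the bound.
\end{proof}

\section{Consequences for Point Sets}\label{sec:Points}
Let $X\subset\R^D$ consist of $N\geq2$ distinct points, and let $v_e$ be the unit difference vector of the pair $e$.
In the notation of the introduction, $\bar A=\frac N2\wh\Sigma$.
Since $\wh\Sigma$ has trace 1 and rank less than $N$, we have $\wh r<N$, and so $N/(2\wh r)\leq\mu\leq N/\wh r$.
A batch $\Upsilon$ has $M=N$ or $M=N/2$ edges according to the parity of $N$.
We write $\wh\Upsilon$ for the matrix with its unit differences as columns, so that $A(\Upsilon)=\wh\Upsilon\wh\Upsilon^\top=M\wh\Sigma_\Upsilon$.

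\begin{cor}\label{cor:StableRank}
For every such $X$, the decomposition of theorem~\ref{thm:Main} satisfies~\eqref{eqn:Preview}.
Consequently, with $\mathcal P$ ranging over the decompositions into Hamilton cycles ($N$ odd) or perfect matchings ($N$ even),
\[
\frac{\wh r}{1+C\sqrt{\wh r/N}}\leq\max_{\mathcal P}\min_{\Upsilon\in\mathcal P}r_\infty(\wh\Upsilon)\leq\wh r.
\]
\end{cor}
\begin{proof}
Divide the bound of theorem~\ref{thm:Main} by $M$, and use $r_\infty(\wh\Upsilon)=1/\lVert\wh\Sigma_\Upsilon\rVert$.
The upper bound was shown in the introduction.
\end{proof}

\begin{cor}\label{cor:JL}
Let $\epsilon,\eta,\delta\in(0,1)$, and let $Z$ have i.i.d.\ standard Gaussian entries and
\[
k\geq\frac C{\epsilon^2}\left(\log(2/\eta)+\frac{\log(N/\delta)}{\eta\,\wh r}\right)
\]
rows.
With probability at least $1-\delta$, in every batch of the above decomposition, equation~\eqref{eqn:JL} holds for at least $(1-\eta)M$ pairs.
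\end{cor}
Compared with the theorem for general i.i.d.\ data in~\cite[section~4.1]{Casey}, there is no sampling assumption, no factor of $\log D$, and no discarded batch.
The decomposition is needed for the guarantee on each cycle or matching; for the overall fraction alone, one may run the same proof on all pairs at once.
\begin{proof}
For a batch $\Upsilon$, put
\[
\phi_e=\big(\lvert k^{-1/2}\norm{Zv_e}_2-1\rvert-\epsilon/2\big)_+
\quad\text{and}\quad
f(Z)=\Big(\sum_{e\in\Upsilon}\phi_e^2\Big)^{1/2}.
\]
Concentration of the norm~\cite[theorem~3.1.1]{Vershynin} gives $\E\phi_e^2\leq Ck^{-1}e^{-ck\epsilon^2}\leq\eta\epsilon^2/16$, so $\E f\leq\epsilon\sqrt{\eta M}/4$.
If more than $\eta M$ pairs fail, then $f\geq\epsilon\sqrt{\eta M}/2$.
In the Frobenius norm, $f$ has Lipschitz constant at most $\lVert\wh\Upsilon\rVert/\sqrt k\leq C\sqrt{M/(k\wh r)}$.
By Gaussian concentration, the batch fails with probability at most $\exp(-c\epsilon^2\eta k\wh r)\leq\delta/N$.
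\end{proof}

In the two examples below, the vectors named $e_i$, $f_j$, $f_{ij}$, $g_a$ are orthonormal, and we compute the unit differences in the limit $\gamma\to0$.
By continuity, the conclusions persist up to constants for small $\gamma>0$.

\begin{eg}\label{eg:Sharp}
The error $\sqrt\mu$ is necessary throughout the range of $\mu$, even for point sets.
For $1\leq m\leq N/8$, take a cluster of $m$ points $e_0+\gamma f_j$, together with the points $e_1,\ldots,e_{N-m}$.
Then $A(K_N)$ is half the Laplacian of a multigraph of maximum degree $m(N-m)$, so $\mu$ is comparable to $m$.

In any decomposition into Hamilton cycles or perfect matchings, some batch $F$ has at least $m/2$ edges leaving the cluster, and they reach at least $m/4$ distinct points $e_a$.
For each such $a$ we have $e_a^\top A(F)e_0\leq-1/2$, while the mean of this entry over the batches is at least $-m/(N-1)\geq-1/4$.
So $A(F)$ is at distance at least $\sqrt m/8$ from the mean.
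\end{eg}

This shows that theorem~\ref{thm:Main} and equation~\eqref{eqn:Preview} are optimal up to the constant.
The stable rank sees only the top eigenvalue, and we do not claim that the second-order term in the bound of corollary~\ref{cor:StableRank} is optimal for every $\wh r$.

\begin{eg}\label{eg:Random}
Random labels can lose a logarithmic factor.
Let $N=m^4$, with $m$ a large multiple of 4.
Take $m^2$ clusters, the $i$th consisting of the $m$ points $\gamma e_i+\gamma^2f_{ij}$, and $N-m^3$ further points $g_a$.
Up to sign, the unit differences are $(g_a-g_b)/\sqrt2$, $g_a$, $(e_i-e_{i'})/\sqrt2$, and $(f_{ij}-f_{ij'})/\sqrt2$.
Counting each kind gives $\norm{A(K_N)}\leq N$, so $\wh r\geq(N-1)/2$.

Under a uniformly random labeling, a given perfect matching $F$ of any fixed decomposition is uniformly distributed.
Reveal the partners of the points in the first $m^2/4$ clusters, one cluster at a time.
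At least $m^3/4$ points in the last $m^2/2$ clusters always remain unmatched, so each newly revealed partner is among them with conditional probability at least $1/(4m)$.
Let $\ell=\lfloor\log m/(2\log\log m)\rfloor$.
When we reach a cluster, either $\ell$ of its points are already matched to earlier clusters, or at least $m/4$ partners remain to be revealed.
In the second case, at least $\ell$ of them fall in other clusters with conditional probability at least $\frac12(16\ell)^{-\ell}\geq1/m$.

So with probability at least $1-e^{-m/4}$, some cluster $i$ has $\ell$ edges to other clusters, and $e_i^\top A(F)e_i\geq\ell/2$.
The stable rank of this batch is then at most
\[
N/\ell\leq C\,\wh r\,\frac{\log\log N}{\log N}.
\]
For the same point set, corollary~\ref{cor:StableRank} gives $c\,\wh r$ in every batch.
\end{eg}

\section{Appendix}
The next bound is a variant of the matrix Freedman inequality~\cite{Tropp}, proved by the method of Ahlswede and Winter~\cite{AW}.
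We include it because our increments are bounded only on an event.

\begin{lem}\label{lem:Martingale}
Let $\Delta_1,\ldots,\Delta_\ell$ be a finitely valued martingale difference sequence of symmetric $D\times D$ matrices, with $\lVert\E_{j-1}\Delta_j^2\rVert\leq w_j$ for constants $w_j$.
For $K,\Lambda>0$ and $b\geq1$,
\[
\Prob\Big\{\Big\lVert\sum_j\Delta_j\Big\rVert>K\Lambda\ \text{ and }\ \max_j\norm{\Delta_j}\leq\Lambda\Big\}
\leq2D\,b^{-K}\exp\Big(\frac b{\Lambda^2}\sum_jw_j\Big).
\]
\end{lem}
\begin{proof}
Let $\beta=\pm(\log b)/\Lambda$ and $p(z)=1+\beta z+bz^2/\Lambda^2$.
The exponential series gives $e^{\beta z}\leq p(z)$ for $\abs z\leq\Lambda$.
Also $p\geq0$ on all of $\R$, because $\log^2b\leq4b$.
Let $M_j=\Delta_1+\cdots+\Delta_j$, and let $\chi_j$ be the indicator that the first $j$ increments have norm at most $\Lambda$.
By these two facts and the Golden-Thompson inequality,
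\[
\chi_j\tr e^{\beta M_j}\leq\chi_{j-1}\tr\big(e^{\beta M_{j-1}}p(\Delta_j)\big).
\]
Since $\E_{j-1}p(\Delta_j)\preceq(1+bw_j/\Lambda^2)\Id$, induction gives $\E\chi_\ell\tr e^{\beta M_\ell}\leq D\exp(b\sum_jw_j/\Lambda^2)$.
On the event in question, $\chi_\ell\tr e^{\beta M_\ell}\geq b^K$ for one of the two signs of $\beta$.
Markov's inequality finishes the proof.
\end{proof}

\renewcommand\refname{Literature Cited}
\end{document}
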